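\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}^{m-1}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\Hd}{\mathcal{H}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathsf{T}}

\title{On the Convexity Thresholds of Polynomial Probability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

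\begin{abstract}
Many probabilistic constraints define a convex set once the safety level
passes a threshold. Laguel, van Ackooij, Malick and Matiussi Ramalho computed
such thresholds for elliptical random vectors and noted, on a quadratic model,
that they deteriorate with the dimension. We study how far they can be lowered
for this model and its analogues of even degree $d$. The inequalities we
consider are convex in the decision, are convex polynomials in a centered
random vector of dimension $m\ge3$, and depend on the decision only through
their terms of degree $d$. For Gaussian vectors, the existing method gives the
threshold $\Phi(N^{1/2})$, where $N=m+2d-1$. For a single inequality we obtain
the threshold $\Phi(5(dN)^{1/4})$, and we show that for $d\ge4$ no threshold
below $\Phi((dN/2)^{1/4})$ is valid for the whole class. For $d=2$, the same
lower bound holds for concavity of the probability function. For Student
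vectors with more than $2d$ degrees of freedom, a single inequality has a
threshold independent of $m$. For two or more inequalities, in contrast, the
threshold of the existing method is exactly optimal under both laws. The upper
bounds rest on a Remez-type inequality on the sphere.
\end{abstract}

\section{Introduction}

\subsection{Eventual convexity and the dimension of the random vector}

Let $S$ be a convex subset of a Banach space, $\xi$ a random vector in
$\RR^m$, and $g\colon S\times\RR^m\to\RR^k$ a map. We are interested in the
probability function and the feasible sets
\[
\varphi(x):=\prb[g(x,\xi)\le0],\qquad M(p):=\{x\in S:\varphi(x)\ge p\}.
\]
If $g$ is jointly convex and $\xi$ is log-concave, every $M(p)$ is convex
\cite{Prekopa}. If $g$ is only convex in each argument separately, one looks
for a threshold above which $M(p)$ is convex. For a linear inequality with
Gaussian coefficients, $1/2$ is such a threshold \cite{Kataoka}. For a
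quadratic inequality it is not \cite[Section~6]{LBV}. Thresholds for separable
constraints go back to \cite{HS}; see \cite{ZL} for recent developments, and
\cite{GH} for a related question on lognormal portfolios.

For nonlinear $g$ and elliptical $\xi$, the most general results we know are
those of van Ackooij and Malick \cite{AM} and their extension by Laguel, van
Ackooij, Malick and Matiussi Ramalho \cite{LAMR}. The main application in
\cite[Section~4.1]{LAMR} is the inequality
\begin{equation}\label{eq:quad}
g(x,z)=z^\tr W(x)z+2w^\tr z+b\le0,
\end{equation}
where $W$ is a convex map into positive semidefinite matrices, and $w$ and
$b<0$ are fixed. For centered Gaussian $\xi$, the threshold given there is
$\Phi(\sqrt{m+3})$, with $\Phi$ the standard normal distribution function.
Above it, $M(p)$ is convex and $\varphi$ is concave on $M(p)$. The authors
observe numerically that convexity seems to start much earlier, and they leave
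the reduction of this gap as an open issue. We address it for the following
class.

\begin{definition}[Admissible inequalities]\label{def:adm}
Let $d\ge2$ be even. A function $g\colon S\times\RR^m\to\RR$ is
\emph{admissible of degree $d$} if it is convex in each argument and
\[
g(x,z)=g_0(z)+f(x,z),
\]
where $g_0$ is a polynomial of degree at most $d$ and each $f(x,\cdot)$ is a
form (a homogeneous polynomial, possibly zero) of degree $d$.

Given $d$ and the law of $\xi$, we denote by $p_k^*$ the infimum of the numbers
$\bar p\in[0,1]$ with the following property: for every $S$ and every system of
$k$ admissible inequalities, $M(p)$ is convex for all $p\ge\bar p$.
\end{definition}

The model \eqref{eq:quad} is admissible of degree $2$. Other examples are
obtained by adding a fixed convex polynomial of degree at most $d$ to
$\sum_i x_i(a_i^\tr z)^d$ with $x\ge0$, or to $\|A(x)z\|_d^d$ with $A$ affine.

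\subsection{Approach, main results, and outline}

Throughout the paper $m\ge3$, $d\ge2$ is even, and
\[
N:=m+2d-1 .
\]
The method of \cite{AM,LAMR} writes $\varphi$ as an average over the rays from
the origin and asks that \emph{each} ray contribute a concave function. A ray
does so when it leaves the set $\{z:g(x,z)\le0\}$ beyond a critical radius
$r_0$. This leads to what we call the \emph{radial threshold}. In the Gaussian
case $r_0=\sqrt N$ and the radial threshold is $\Phi(\sqrt N)$, which equals
$\Phi(\sqrt{m+3})$ for $d=2$.

We allow short rays and show that longer rays compensate for them. Along a
segment of decisions, each ray enters the second derivative with a weight
$Y^2$, where $Y$ is a form of degree $d$. The heuristic count at level
$\Phi(t)$ is as follows. Rays of length about $(1+\eta)r_0$ outnumber those
shorter than $r_0$ by a factor $e^{t^2\eta}$. Each of them contributes less, by
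a factor $e^{-N\eta^2}$. The polynomial weight can shift the balance by a
factor $e^{O(d)}$. The longer rays therefore prevail when
$t^2\eta\gtrsim d+N\eta^2$, and the best choice of $\eta$ gives
$t^2\gtrsim\sqrt{dN}$.

We prove the following statements for centered $\xi$ and admissible
inequalities.
\begin{itemize}
\item \emph{One inequality, Gaussian law.} For $d\ge4$,
\begin{equation}\label{eq:main}
(dN/2)^{1/4}\ \le\ \Phi^{-1}(p_1^*)\ \le\ 5\,(dN)^{1/4}
\end{equation}
(Corollary~\ref{cor:gauss} and Theorem~\ref{thm:lower}). The critical risk
$1-p_1^*$ is thus $\exp(-\Theta(\sqrt{d(m+d)}))$, with absolute constants,
whereas the radial threshold corresponds to $\exp(-\Theta(m+d))$. For $d=2$ the
upper bound holds too, and \eqref{eq:main} holds for the level above which
$\varphi$ is guaranteed to be concave.

\item \emph{One inequality, Student law.} With $\nu>2d$ degrees of freedom,
$p_1^*$ is bounded away from $1$ uniformly in $m$
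(Corollary~\ref{cor:student}). The radial threshold corresponds to a risk of
order $m^{-\nu/2}$.

\item \emph{Several inequalities.} For every $k\ge2$, the value $p_k^*$ is
exactly the radial threshold, for these two laws and for all elliptical laws
satisfying assumption (H) below (Theorem~\ref{thm:two}). In particular, for a
pair of Gaussian inequalities of the form \eqref{eq:quad}, the value
$\Phi(\sqrt{m+3})$ cannot be lowered at all.
\end{itemize}

Section~\ref{sec:tools} contains the tools. Section~\ref{sec:upper} proves the
upper bounds, and Section~\ref{sec:examples} constructs the examples that give
the lower bounds.

\subsection{Discussion on scope and on earlier techniques}

Our bounds concern the worst case over a class, and a particular constraint may
become convex much earlier. The constant $5$ in \eqref{eq:main} is not
optimized: as it stands, the bound improves on the radial threshold only when
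$N>625\,d$. For a single quadratic inequality, we do not claim that the upper
bound is sharp for convexity of $M(p)$ alone. It is sharp in order for the
conclusion obtained in \cite{LAMR}, which includes concavity of $\varphi$.

The radial threshold (Proposition~\ref{prop:radial}) is the argument of
\cite{AM,LAMR} applied to our class, and we include it for comparison. Second
derivatives of probabilities and quantiles have been expressed as surface
integrals in \cite{GLS,GH}. Localization to one-dimensional needles is due to
Gromov and Milman \cite{GM} and to Lov\'asz and Simonovits \cite{LS}, and we
use it in the form proved by Klartag \cite{Klartag}. Combining localization
with a polynomial inequality in one variable is the method of \cite{CW,NSV}.
Those papers compare a polynomial on a subset with the polynomial on the whole
space, at the cost of a power of the measure of the subset. Here we must
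compare two sets that both have very small measure, and we cannot afford that
cost.

\section{Radial functions and polynomials on the sphere}\label{sec:tools}

Section~\ref{sec:rays} expresses the second derivative of a probability as an
integral over the sphere. Section~\ref{sec:remez} proves the inequality that
will determine the sign of this integral.

\subsection{Differentiation along rays}\label{sec:rays}

We write $|\cdot|$ for the Euclidean norm, $\ball$ for the closed unit ball,
and $\sigma$ for the uniform probability on $\sph$. Let $\Hd$ be the space of
continuous functions on $\RR^m$ that are positively homogeneous of degree $d$.

A centered elliptical vector can be written $\xi=\rad L\zeta$, where $L$ is
invertible, $\zeta$ has law $\sigma$, and $\rad\ge0$ is independent of $\zeta$.
The substitution $z\mapsto Lz$ preserves admissibility, so we assume $L=I$. Let
$f_\rad$ and $F_\rad$ be the density and the distribution function of $\rad$,
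and let $F$ be the distribution function of $\xi_1$. We set
\[
\kappa(r):=r^2\,\frac{d}{dr}\big(r^{2d}f_\rad(r)\big)
\]
and make the following assumption in the rest of the paper.
\begin{itemize}
\item[(H)] The density $f_\rad$ is positive and $C^1$ on $(0,\infty)$. There is
$r_0>0$ such that $\kappa>0$ on $(0,r_0)$ and $\kappa<0$ on $(r_0,\infty)$. The
functions $\kappa(r)$ and $r^{2d+1}f_\rad(r)$ are bounded and tend to $0$ as
$r\to\infty$.
\end{itemize}
In the language of \cite{LAMR}, the sign condition makes $F_\rad$
concave-$\alpha$, with $\alpha=1-2d$ and $t^*=r_0$. Under (H), the function $F$
is continuous and strictly increasing. The \emph{radial threshold} is $F(r_0)$.

\begin{example}[Gaussian and Student laws]\label{ex:laws}
Below, $\propto$ hides positive factors independent of the variable. For the
Gaussian law, $r^{2d}f_\rad(r)\propto r^Ne^{-r^2/2}$. Thus (H) holds with
$r_0=\sqrt N$, and
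\begin{equation}\label{eq:kgauss}
\kappa(r_0y)\propto y(1-y^2)\,e^{-N\psi(y)},\qquad
\psi(y):=\tfrac12(y^2-1)-\ln y .
\end{equation}
For the Student law with $\nu>2d$ degrees of freedom, put
$\gamma:=\nu+1-2d>1$. Then
$r^{2d}f_\rad(r)\propto r^N(1+r^2/\nu)^{-(N+\gamma)/2}$. Thus (H) holds with
$r_0=\sqrt{N\nu/\gamma}$, and
\begin{equation}\label{eq:kstudent}
\kappa(r_0y)\propto y^{-\gamma-1}(1-y^2)
\Big(1+\frac{\gamma}{Ny^2}\Big)^{-(N+\gamma+2)/2}.
\end{equation}
\end{example}

\begin{lemma}[First and second variations]\label{lem:var}
Let $h$ be the sum of a polynomial and an element of $\Hd$, with $h(0)<0$. Let
$Y\in\Hd$ and $h_s:=h+sY$. Assume that, for all $s$ in an interval and all
$v\in\sph$, the function $r\mapsto h_s(rv)$ is convex on $[0,\infty)$ and tends
to $+\infty$. Let $\rho=\rho_s(v)$ be its unique positive root, and put
\[
D:=\rho\,\partial_r h_s(rv)\big|_{r=\rho},\qquad
E:=\rho^2\,\partial_r^2h_s(rv)\big|_{r=\rho}.
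\]
Then $D>0$, $E\ge0$, and
\begin{align}
\partial_sF_\rad(\rho)&=-\frac{Y(v)}{D}\,\rho^{d+1}f_\rad(\rho),
\label{eq:first}\\
\partial_s^2F_\rad(\rho)&=\frac{Y(v)^2}{D^2}
\Big(\kappa(\rho)-\frac ED\,\rho^{2d+1}f_\rad(\rho)\Big).\label{eq:second}
\end{align}
Moreover $\prb[h_s(\xi)\le0]=\int F_\rad(\rho_s(v))\,d\sigma(v)$, and this
identity can be differentiated twice under the integral sign.
\end{lemma}

\begin{proof}
Convexity along the ray gives $D\ge-h(0)>0$ and $E\ge0$. By the implicit
function theorem, $\rho$ and its derivatives $\dot\rho,\ddot\rho$ in $s$ are
continuous in $(s,v)$. Differentiating $h(\rho v)+s\rho^dY(v)=0$ twice gives
\[
\dot\rho=-\frac{\rho^{d+1}Y(v)}{D},\qquad
\ddot\rho=\frac{\dot\rho^{\,2}}{\rho}\Big(2d-\frac ED\Big).
\]
Since $\kappa(r)=r^{2d+2}f_\rad'(r)+2d\,r^{2d+1}f_\rad(r)$, the chain rule
yields \eqref{eq:first} and \eqref{eq:second}. Finally, $h_s(\xi)\le0$ means
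$\rad\le\rho_s(\zeta)$, which gives the integral formula. Differentiation is
justified by continuity and compactness of the sphere.
\end{proof}

We also need to know how fast $\rho$ and $D$ can vary with the direction.

\begin{lemma}[Dependence on the direction]\label{lem:dir}
Let $h$ be a convex polynomial of degree at most $d$ with $h(0)<0$. Assume that
$K:=\{h\le0\}$ is bounded and contains $t\ball$, where $t>0$. Define $\rho(v)$
and $D(v)$ as in Lemma~\ref{lem:var}, with $s=0$. Then for all $u,v\in\sph$,
\[
\Big|\frac1{\rho(u)}-\frac1{\rho(v)}\Big|\le\frac{|u-v|}{t}
\qquad\text{and}\qquad
D(u)\le d^2\Big(1+\frac{\rho(u)\,|u-v|}{t}\Big)D(v).
\]
\end{lemma}

\begin{proof}
The gauge of $K$ is sublinear, is at most $|\cdot|/t$, and equals $1/\rho$ on
the sphere. This gives the first inequality.

For the second, let $\Delta(u):=-\min\{h(ru):0\le r\le\rho(u)\}$. We claim that
\begin{equation}\label{eq:depth}
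\Delta(u)\le D(u)\le d^2\Delta(u).
\end{equation}
The left inequality holds because $r\mapsto h(ru)$ lies above its tangent at
$\rho(u)$. For the right one, recall Markov's inequality \cite{BE}: a
polynomial $q$ of degree at most $d$ satisfies
$\max|q'|\le(2d^2/\rho)\max|q|$, both maxima being taken on $[0,\rho]$. We
apply it to $q(r)=h(ru)+\Delta(u)/2$, for which $|q|\le\Delta(u)/2$ on
$[0,\rho(u)]$.

Now choose $r\in[0,\rho(u)]$ with $h(ru)=-\Delta(u)$, and let
$\lambda:=r|u-v|/t$. We can write $rv=ru+\lambda z$ with $|z|\le t$, so that
$h(z)\le0$. By convexity,
\[
h\Big(\frac{rv}{1+\lambda}\Big)\le\frac{h(ru)+\lambda h(z)}{1+\lambda}
\le-\frac{\Delta(u)}{1+\lambda}.
\]
Hence $\Delta(u)\le(1+\lambda)\Delta(v)$, and \eqref{eq:depth} concludes the
proof.
\end{proof}

\subsection{A Remez-type inequality between two small sets}\label{sec:remez}

We use the following case of \cite[Theorem~1.2]{Klartag}. It is obtained by
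applying that theorem to the function $\mathbf 1_U-\sigma(U)$ on $\sph$, whose
Ricci curvature is $m-2$. This function does not vanish, so needles reduced to
a point carry no mass.

\begin{theorem}[Needle decomposition \cite{Klartag}]\label{thm:needle}
Let $U\subset\sph$ be a Borel set with $0<\sigma(U)<1$. Then $\sigma$ is a
mixture of probability measures, each of which gives mass $\sigma(U)$ to $U$
and has the following form. It is the image of a measure
$e^{-V(\theta)}d\theta$ on an open interval $I$ of length at most $\pi$ under a
map $\theta\mapsto u_1\cos\theta+u_2\sin\theta$, where $u_1,u_2$ are
orthonormal, $V$ is smooth, and $V''\ge m-2$.
\end{theorem}

In the next statement, $\operatorname{dist}$ is the geodesic distance.

\begin{proposition}[Comparison of two small sets]\label{prop:remez}
Let $0<a\le b$ with $ab\ge2d+2$, and put $\ell:=a/\sqrt{m-2}$. Let
$\tau\colon\sph\to\RR$ be $1$-Lipschitz for $\operatorname{dist}$, with
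\[
\sigma\{\tau<3\ell\}\le a\,\Phi'(b).
\]
Let $H>0$ and let $\omega$ be a positive continuous function on $\sph$ such
that
\[
\omega(v)\le H\big(1+\operatorname{dist}(u,v)/\ell\big)^2\omega(u)
\qquad\text{for all $u,v$ with $\tau(u)\le3\ell$.}
\]
Then every form $Y$ of degree $d$ satisfies
\begin{equation}\label{eq:remez}
\int_{\{\tau\le0\}}Y^2\omega\,d\sigma\ \le\
9H\,e^{6d-ab}\int_{\{\ell\le\tau\le3\ell\}}Y^2\omega\,d\sigma .
\end{equation}
\end{proposition}

\begin{proof}
The set $U:=\{\tau<3\ell\}$ is open and $\sigma(U)\le b\,\Phi'(b)<1$. If $U$ is
empty there is nothing to prove. Otherwise, it suffices to prove
\eqref{eq:remez} for each of the measures in Theorem~\ref{thm:needle}. Fix one
of them, write $w=e^{-V}$ and $n=m-2$, and regard $\tau$, $\omega$ and $Y$ as
functions of $\theta$.

\smallskip\noindent\textit{First step: the mode of the needle.}
Let $\theta^*$ be the point of the closure of $I$ at which $V$ approaches its
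infimum $V^*$. Then $V'(\theta)$ has the sign of $\theta-\theta^*$, and
$|V'(\theta)|\ge n|\theta-\theta^*|$. Hence
$w(\theta)e^{n(\theta-\theta^*)^2/2}$, extended by zero outside $I$, is
nonincreasing as $\theta$ moves away from $\theta^*$ on either side. Comparing
with the Gaussian density of variance $1/n$, we get
\begin{equation}\label{eq:mode}
e^{-V^*}\ge\sqrt{\frac n{2\pi}},\qquad
\int_{|\theta-\theta^*|<\ell}w\,d\theta\ \ge\ 2\Phi(a)-1 .
\end{equation}
Since $2\Phi(a)-1\ge2a\,\Phi'(a)>a\,\Phi'(b)$, the part of $I$ where
$|\theta-\theta^*|<\ell$ is not contained in $U$. Therefore
$\tau(\theta^*)>2\ell$. We also note that
$V^*\ge\min_y\{V(\theta)+V'(\theta)y+ny^2/2\}$, that is,
\begin{equation}\label{eq:slope}
V'(\theta)^2\ge2n\,(V(\theta)-V^*).
\end{equation}

\smallskip\noindent\textit{Second step: decay of the density.}
We prove \eqref{eq:remez} separately on the two sides of $\theta^*$. By
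symmetry we consider $\theta>\theta^*$, and we may assume that $\tau\le0$ at
some point of $I$ on this side. Let $\theta_1>\theta^*$ be the first point at
which $\tau=2\ell$. Every $\theta>\theta^*$ with $\tau(\theta)\le0$ satisfies
$\theta\ge\theta_1+2\ell$. In particular $\ell\le\pi/2$ and
$J:=[\theta_1,\theta_1+\ell]\subset I$.

On $J$ we have $\ell\le\tau\le3\ell$, and the interior of $J$ lies in $U$. As
$w$ decreases on $J$, the first part of \eqref{eq:mode} gives
\[
w(\theta_1+\ell)=\min_Jw\le\frac{a\,\Phi'(b)}{\ell}
=\sqrt{\frac n{2\pi}}\,e^{-b^2/2}\le e^{-V^*-b^2/2}.
\]
By \eqref{eq:slope}, $V'(\theta_1+\ell)\ge b\sqrt n=ab/\ell$. Convexity of $V$
now gives
\begin{equation}\label{eq:decay}
w(\theta_1+y\ell)\le e^{-ab(y-1)}\min_Jw\qquad(y\ge2).
\end{equation}

\smallskip\noindent\textit{Third step: growth of the polynomial.}
For $c\in[0,\ell/(d+1)]$, consider the nodes
$\vartheta_j:=\theta_1+c+j\ell/(d+1)\in J$, $j=0,\dots,d$. A form of degree $d$
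in $(\cos\theta,\sin\theta)$ is determined by its values at these nodes, so
\[
Y(\theta)=\sum_{j=0}^dY(\vartheta_j)\prod_{i\ne j}
\frac{\sin(\theta-\vartheta_i)}{\sin(\vartheta_j-\vartheta_i)}.
\]
Let $\theta=\theta_1+y\ell$ with $y\ge2$. In absolute value, each numerator is
at most $y\ell$. Each denominator is at least $\frac2\pi|i-j|\ell/(d+1)$,
because $\ell\le\pi/2$. The absolute values of the products therefore sum to at
most
\[
\Big(\frac{\pi y(d+1)}2\Big)^d\sum_{j=0}^d\frac1{j!\,(d-j)!}
=(\pi y)^d\,\frac{(d+1)^d}{d!}\le(\pi ey)^d .
\]
Thus $Y(\theta)^2\le(\pi ey)^{2d}\sum_jY(\vartheta_j)^2$. Averaging over $c$,
we obtain
\begin{equation}\label{eq:growth}
Y(\theta_1+y\ell)^2\le(\pi ey)^{2d}\,\frac{d+1}{\ell}\int_JY^2\,d\theta .
\end{equation}

\smallskip\noindent\textit{Last step.}
For $y\ge2$, the assumption on $\omega$ gives
$\omega(\theta_1+y\ell)\le\frac94Hy^2\min_J\omega$. Together with
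\eqref{eq:decay} and \eqref{eq:growth}, this yields
\[
\int_{\{\theta>\theta^*,\ \tau\le0\}}Y^2\omega w\,d\theta\le
\frac94H(d+1)(\pi e)^{2d}\Big(\int_2^\infty y^{2d+2}e^{-ab(y-1)}dy\Big)
\int_JY^2\omega w\,d\theta .
\]
Since $y\le2e^{(y-2)/2}$ and $ab\ge2d+2$, the integral in parentheses is at
most $2^{2d+2}e^{-ab}/(d+1)$. The total factor is therefore at most
$9H(2\pi e)^{2d}e^{-ab}$, and $(2\pi e)^2<e^6$.
\end{proof}

\section{Upper bounds on the threshold}\label{sec:upper}

Section~\ref{sec:radial} reduces the problem to a segment of polynomials and
recovers the radial threshold. Section~\ref{sec:one} goes below that threshold
for a single inequality.

\subsection{Systems of inequalities and the radial threshold}\label{sec:radial}

\begin{lemma}[Reduction to a segment]\label{lem:segment}
Let $g_1,\dots,g_k$ be admissible, $t>0$, $p\ge F(t)$, and $x_0,x_1\in M(p)$.
For $0<\eps\le t^{-2}$ and $s\in[0,1]$, define
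\begin{gather*}
h_{i,s}(z):=(1-s)g_i(x_0,z)+s\,g_i(x_1,z)+\eps^2|z|^2-\eps,\\
\phi_\eps(s):=\prb[h_{i,s}(\xi)\le0,\ i=1,\dots,k].
\end{gather*}
\begin{enumerate}
\item Each $h_{i,s}$ is a strongly convex polynomial of degree at most $d$,
negative at $0$ and nonpositive on $t\ball$. Moreover $h_{i,s}=h_{i,0}+sY_i$
for a form $Y_i$ of degree $d$.
\item We have $1-\phi_\eps(s)\le2(1-p)+\prb[\rad>\eps^{-1/2}]$.
\item If $\phi_\eps$ is concave for all small $\eps$, then
$\varphi((1-s)x_0+sx_1)\ge(1-s)\varphi(x_0)+s\varphi(x_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0,1$, let $K_j:=\{z:g_i(x_j,z)\le0\text{ for all }i\}$. This set is
closed and convex. If it missed a point of $t\ball$, it would lie in a
half-space $\{z:u^\tr z\le t'\}$ with $|u|=1$ and $t'<t$. We would then have
$\varphi(x_j)\le F(t')<p$. Hence $t\ball\subset K_0\cap K_1$. All the $h_{i,s}$
are nonpositive on $K_0\cap K_1\cap\eps^{-1/2}\ball$, and
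$h_{i,s}(0)\le-\eps$. Items 1 and 2 follow, with
$Y_i=g_i(x_1,\cdot)-g_i(x_0,\cdot)$.

For fixed $z$ and small $\eps$, the condition $h_{i,s}(z)\le0$ is equivalent to
$(1-s)g_i(x_0,z)+sg_i(x_1,z)\le0$. Thus $\phi_\eps(s)$ converges to the
probability $\phi_0(s)$ of the latter system. Convexity of the $g_i$ in $x$
gives $\phi_0(s)\le\varphi((1-s)x_0+sx_1)$, with equality at $s=0$ and $s=1$.
Under the assumption of item 3, $\phi_0$ is concave, and the inequality
follows.
\end{proof}

\begin{proposition}[Radial threshold, after \cite{AM,LAMR}]\label{prop:radial}
For every system of admissible inequalities and every $p\ge F(r_0)$, the set
$M(p)$ is convex and $\varphi$ is concave on it.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:segment} with $t=r_0$. The root $\rho_{i,s}(v)$ associated
with $h_{i,s}$ is at least $r_0$. By \eqref{eq:second} and (H), the function
$s\mapsto F_\rad(\rho_{i,s}(v))$ is concave. Hence
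$\phi_\eps(s)=\int\min_iF_\rad(\rho_{i,s}(v))\,d\sigma(v)$ is concave.
\end{proof}

\subsection{A single inequality}\label{sec:one}

The following threshold is computable from $m$, $d$ and the law of $\rad$. We
then evaluate it for the two laws of Example~\ref{ex:laws}.

\begin{theorem}[Eventual convexity for one polynomial inequality]
\label{thm:upper}
Assume \textup{(H)}. Choose $\eta\in(0,\frac14]$ and set
\[
r_1:=\frac{r_0}{1-\eta},\qquad r_2:=\frac{r_0}{1-3\eta},\qquad
Q:=\frac{\sup_{(0,r_0]}\kappa}{\min_{[r_1,r_2]}|\kappa|}.
\]
Choose $0<a\le b$ with $ab\ge9d+\max\{\ln Q,0\}$, and let
\begin{equation}\label{eq:threshold}
p\ \ge\ \max\Big\{F\Big(\frac{a\,r_0}{\eta\sqrt{m-2}}\Big),\ \
1-\frac a3\,\Phi'(b)\,\prb[\rad>r_2]\Big\}.
\end{equation}
Then, for every single admissible inequality of degree $d$, the set $M(p)$ is
convex and $\varphi$ is concave on it.
\end{theorem}

\begin{proof}
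Put $\ell:=a/\sqrt{m-2}$ and $t:=\ell r_0/\eta$, so that $p\ge F(t)$. Take
$x_0,x_1\in M(p)$ and use Lemma~\ref{lem:segment}, dropping the index $i$. By
its second item and \eqref{eq:threshold}, all small $\eps$ satisfy
\begin{equation}\label{eq:risk}
1-\phi_\eps(s)\le a\,\Phi'(b)\,\prb[\rad>r_2]\qquad\text{for all }s\in[0,1].
\end{equation}
Fix such an $\eps$ and $s\in[0,1]$. It is enough to prove that
$\phi_\eps''(s)\le0$.

Let $\rho$ and $D$ be associated with $h_s=h_0+sY$, and define
\[
\tau(v):=t\Big(\frac1{r_0}-\frac1{\rho(v)}\Big),\qquad
\omega(v):=D(v)^{-2}.
\]
The values $0$, $\ell$, $3\ell$ of $\tau$ correspond to the values $r_0$,
$r_1$, $r_2$ of $\rho$. We check the assumptions of
Proposition~\ref{prop:remez}.
\begin{itemize}
\item The function $\tau$ is $1$-Lipschitz by Lemma~\ref{lem:dir}.
\item If $\rho(\zeta)<r_2<\rad$, then $h_s(\xi)>0$. Independence of $\zeta$ and
$\rad$, together with \eqref{eq:risk}, gives
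$\sigma\{\tau<3\ell\}\le a\,\Phi'(b)$.
\item If $\tau(u)\le3\ell$, then
$\rho(u)/t\le r_2/t=\eta/((1-3\eta)\ell)\le1/\ell$. By Lemma~\ref{lem:dir}, the
condition on $\omega$ holds with $H=d^4$.
\end{itemize}
Since $9d^4\le e^{3d}$, Proposition~\ref{prop:remez} and the choice of $ab$
yield
\[
Q\int_{\{\rho\le r_0\}}\frac{Y^2}{D^2}\,d\sigma\le
\int_{\{r_1\le\rho\le r_2\}}\frac{Y^2}{D^2}\,d\sigma .
\]
We now integrate \eqref{eq:second}. As $E\ge0$ and $\kappa\le0$ on
$[r_0,\infty)$, we get
\[
\phi_\eps''(s)\le
\Big(\sup_{(0,r_0]}\kappa\Big)\int_{\{\rho\le r_0\}}\frac{Y^2}{D^2}\,d\sigma
-\Big(\min_{[r_1,r_2]}|\kappa|\Big)
\int_{\{r_1\le\rho\le r_2\}}\frac{Y^2}{D^2}\,d\sigma\le0 .\qedhere
\]
\end{proof}

\begin{corollary}[Gaussian case]\label{cor:gauss}
Let $\xi$ be a centered Gaussian vector and $p\ge\Phi\big(5(dN)^{1/4}\big)$.
For every single admissible inequality of degree $d$, the set $M(p)$ is convex
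and $\varphi$ is concave on it.
\end{corollary}

\begin{proof}
Let $T:=5(dN)^{1/4}$. If $N\le625d$, then $T\ge r_0$ and
Proposition~\ref{prop:radial} applies. We thus assume $N>625d$ and choose
\[
\eta:=\sqrt{d/N}<\tfrac1{25},\qquad a:=0.99\,T\eta,\qquad b:=0.9\,T .
\]
Then $a\le b$ and $T^2\eta=25d$, so that $ab>22d$.

We first bound $Q$ from \eqref{eq:kgauss}. We have $\psi(1)=\psi'(1)=0$ and
$\psi''(y)=1+y^{-2}$. Hence $\psi(y)\ge(1-y)^2$ for $y\le1$, and
$\psi(y)\le(y-1)^2$ for $y\ge1$. For $y\le1$, this gives
\[
y(1-y^2)e^{-N\psi(y)}\le2(1-y)e^{-N(1-y)^2}\le N^{-1/2}.
\]
For $r_1\le r_0y\le r_2$, it gives
\[
y(y^2-1)e^{-N\psi(y)}\ge2\eta\,e^{-9d/(1-3\eta)^2}\ge N^{-1/2}e^{-12d}.
\]
Thus $Q\le e^{12d}$, and the condition on $ab$ in Theorem~\ref{thm:upper}
holds.

It remains to show that both terms in \eqref{eq:threshold} are at most
$\Phi(T)$. For the first, this follows from $m-2=N-2d-1\ge0.99^2N$.

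For the second, let $\bar r:=\sqrt{m-1}$ be the mode of $f_\rad$. The function
$(\ln f_\rad)''(r)=-1-\bar r^2/r^2$ is at most $-1$ everywhere, so
$f_\rad(\bar r)\ge(2\pi)^{-1/2}$. It is at least $-2$ for $r\ge\bar r$, so
$f_\rad(r)\ge(2\pi)^{-1/2}e^{-(r-\bar r)^2}$ for such $r$. Moreover
\[
r_2-\bar r\le\frac{3\sqrt d}{1-3\eta}+\frac{2d}{r_0}\le3.5\sqrt d ,
\]
whence $\prb[\rad>r_2]\ge f_\rad(r_2+1)\ge e^{-22d}$. Finally, $T^2>625d$ and
$aT\ge3$ give
\[
1-\Phi(T)\le\frac{\Phi'(T)}T=\frac{\Phi'(b)}T\,e^{-0.095\,T^2}
\le\frac a3\,\Phi'(b)\,e^{-59d}\le\frac a3\,\Phi'(b)\,\prb[\rad>r_2].\qedhere
\]
\end{proof}

In this proof, the concentration of $\rad$ forces $\eta$ to be small. For the
Student law, $\rad$ does not concentrate and $\eta$ can be kept fixed.

\begin{corollary}[Student case]\label{cor:student}
For every $\nu>2d$ there is $\bar p(\nu,d)<1$ with the following property. Let
$\xi$ be a centered Student vector with $\nu$ degrees of freedom, in any
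dimension $m\ge3$, and let $p\ge\bar p(\nu,d)$. For every single admissible
inequality of degree $d$, the set $M(p)$ is convex and $\varphi$ is concave on
it.
\end{corollary}

\begin{proof}
Take $\eta=\frac14$, so that $r_1=\frac43r_0$ and $r_2=4r_0$. Bernoulli's
inequality gives
\[
\Big(1+\frac\gamma{Ny^2}\Big)^{(N+\gamma+2)/(\gamma+1)}
\ge\frac{\gamma}{(\gamma+1)y^2}.
\]
For $y\le1$, the right-hand side of \eqref{eq:kstudent} is therefore at most
$(1+1/\gamma)^{(\gamma+1)/2}$. For $\frac43\le y\le4$, its absolute value is at
least $\frac79\,4^{-\gamma-1}e^{-\gamma(\gamma+3)/2}$. Hence $Q\le\bar Q$ for
some $\bar Q\ge1$ depending only on $\gamma$. We choose $a=1$ and
$b=9d+\ln\bar Q$.

Since $N\le(2d+2)(m-2)$, the first term in \eqref{eq:threshold} is at most
$F\big(4\sqrt{(2d+2)\nu/\gamma}\big)$. Here $F$ is the univariate Student
distribution function, which does not depend on $m$. For the second term, write
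$\rad^2=\nu\chi^2_m/\chi^2_\nu$ with independent chi-square variables. Then
\[
\prb[\rad>4r_0]\ge\prb[\chi^2_m\ge m-2]\
\prb\Big[\chi^2_\nu<\frac{\gamma}{16(2d+2)}\Big].
\]
The first factor is positive for each $m$ and tends to $\frac12$. Both terms in
\eqref{eq:threshold} are thus bounded away from $1$ uniformly in $m$.
\end{proof}

\section{Extremal examples}\label{sec:examples}

All our examples are small perturbations of a half-space $\{z_1\le t\}$, and
they depend affinely on a scalar decision. Section~\ref{sec:half} gives a
criterion for non-convexity. We apply it to one inequality in
Section~\ref{sec:exone} and to two inequalities in Section~\ref{sec:extwo}. We
write $z=(z_1,z')$ with $z'\in\RR^{m-1}$.

\subsection{Perturbations of a half-space}\label{sec:half}

For $t>0$ and $Y\in\Hd$, define
\[
A_t(Y):=\int_{\{v_1>0\}}Y(v)\Big(\frac t{v_1}\Big)^{d+1}
f_\rad\Big(\frac t{v_1}\Big)d\sigma(v),\qquad
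B_t(Y):=\int_{\{v_1>0\}}Y(v)^2\,\kappa\Big(\frac t{v_1}\Big)d\sigma(v).
\]

\begin{lemma}[Criterion for non-convexity]\label{lem:half}
Let $t>0$ and $P,Y\in\Hd$, with $P>0$ on $\sph$ and $B_t(Y)>0$. For $\eps>0$
and $c\in\RR$, let
\[
\phi_{\eps,c}(x):=\prb\big[\xi_1-t+\eps P(\xi)
+\eps x\,(Y(\xi)-c|\xi|^d)\le0\big].
\]
Then $\phi_{\eps,c}(0)$, which does not depend on $c$, tends to $F(t)$ as
$\eps\to0$. Moreover:
\begin{enumerate}
\item we have $\phi_{\eps,0}''(0)>0$ for all small $\eps$;
\item if $A_t(Y)=0$, there are numbers $c_\eps\to0$ such that $0$ is a strict
local minimizer of $\phi_{\eps,c_\eps}$ for all small $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convergence of $\phi_{\eps,c}(0)$ follows from the continuity of $F$.
Lemma~\ref{lem:var} applies for $x$ near $0$. At $x=0$, put
$\lambda:=\eps P(v)\rho^d=t-\rho v_1\ge0$. Then
\[
D=t+(d-1)\lambda\ge t,\qquad E=d(d-1)\lambda\le dD .
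\]
Let $\eps\to0$. If $v_1>0$, then $\rho\to t/v_1$, $D\to t$ and $E\to0$. If
$v_1\le0$, then $\rho\to\infty$. Also $\rho\ge t/2$ for all $v$ when $\eps$ is
small. By (H), dominated convergence applies to \eqref{eq:first} and
\eqref{eq:second}. For every $Z\in\Hd$ and every choice of $c_\eps\to0$, it
gives
\[
\mathcal A_\eps(Z):=\int\frac ZD\,\rho^{d+1}f_\rad(\rho)\,d\sigma
\longrightarrow\frac{A_t(Z)}t,
\qquad
\frac{\phi_{\eps,c_\eps}''(0)}{\eps^2}\longrightarrow\frac{B_t(Y)}{t^2}>0 .
\]
Taking $c_\eps=0$ proves item 1. For item 2, take
$c_\eps:=\mathcal A_\eps(Y)/\mathcal A_\eps(|\cdot|^d)$. Then $c_\eps\to0$, and
$\phi_{\eps,c_\eps}'(0)=0$ by \eqref{eq:first}.
\end{proof}

Suppose that the functions in item 2 are, near $0$, the probability functions
of systems of $k$ admissible inequalities. For small $x>0$, the level
$p:=\min\{\phi_{\eps,c_\eps}(x),\phi_{\eps,c_\eps}(-x)\}$ exceeds
$\phi_{\eps,c_\eps}(0)$. The set $M(p)$ then contains $\pm x$ but not $0$.
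Letting $\eps\to0$, we conclude that
\begin{equation}\label{eq:conclusion}
p_k^*\ge F(t).
\end{equation}

To check admissibility, we use the bound
$\nabla^2|z|^d\succeq d\,|z|^{d-2}I$. It shows that any form of degree $d$
becomes convex when a large enough multiple of $|z|^d$ is added to it.

\subsection{Examples with one inequality}\label{sec:exone}

\begin{theorem}[Lower bound for one Gaussian inequality]\label{thm:lower}
Let $\xi$ be a centered Gaussian vector with invertible covariance matrix.
\begin{enumerate}
\item If $d\ge4$, then $p_1^*\ge\Phi(t_d)$, where
$t_d:=\big(d+\sqrt{(d-2)(m+1)}\big)^{1/2}$.
\item If $d=2$, let $t_2:=\big(2+\sqrt{2(m-1)}\big)^{1/2}$. For every
$p<\Phi(t_2)$, there is an inequality of the form \eqref{eq:quad} for which
$\varphi$ fails to be concave on some segment contained in $M(p)$.
\end{enumerate}
In both cases $t_d\ge(dN/2)^{1/4}$.
\end{theorem}

\begin{proof}
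In polar coordinates, we have for $y>0$
\[
\EE\big[Y(\xi)^2\,\mathbf 1_{\{0<\xi_1\le y\}}\big]
=\int_{\{v_1>0\}}Y(v)^2\int_0^{y/v_1}r^{2d}f_\rad(r)\,dr\,d\sigma(v).
\]
Assumption (H) allows us to differentiate twice in $y$, which gives
\begin{equation}\label{eq:B}
B_t(Y)=t^2\,\frac{d}{dy}\Big(\Phi'(y)\,\EE[Y(y,\xi')^2]\Big)\Big|_{y=t}.
\end{equation}

We prepare a polynomial in one variable. Let $Z$ be a chi-square variable with
$q$ degrees of freedom. Its orthonormal polynomials $\pi_i$, with positive
leading coefficients, are rescaled Laguerre polynomials. They satisfy
\cite[Section~5.1]{Szego}
\[
u\,\pi_i(u)=\beta_{i+1}\pi_{i+1}(u)+(q+4i)\pi_i(u)+\beta_i\pi_{i-1}(u),
\qquad\beta_i=\sqrt{2i(q+2i-2)}.
\]
For $j\ge1$, let $\Pi:=\sum_{i=0}^j(-1)^i\pi_i$. Since
$\beta_i\ge\sqrt{2iq}\ge i\sqrt{2q/j}$ for $1\le i\le j$, we obtain
\[
\frac{\EE[Z\,\Pi(Z)^2]}{\EE[\Pi(Z)^2]}
=q+2j-\frac2{j+1}\sum_{i=1}^j\beta_i\ \le\ q+2j-\sqrt{2jq}.
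\]
By a change of variables, $\EE[\Pi(t^2Z/y^2)^2]$ is proportional to
$y^q\int_0^\infty\Pi(u)^2u^{q/2-1}e^{-uy^2/(2t^2)}du$. Hence
\begin{equation}\label{eq:laguerre}
t\,\frac d{dy}\ln\EE[\Pi(t^2Z/y^2)^2]\Big|_{y=t}
=q-\frac{\EE[Z\,\Pi(Z)^2]}{\EE[\Pi(Z)^2]}\ \ge\ \sqrt{2jq}-2j .
\end{equation}

\smallskip\noindent\textit{First case: $d\ge4$.}
Fix $0<t<t_d$, take $q=m+1$ and $j=d/2-1$, and set
\[
Y(z):=z_1^{d-1}z_2\;\Pi\big(t^2|z'|^2/z_1^2\big).
\]
This is a form of degree $d$. It is odd in $z_2$, so $A_t(Y)=0$. Weighting by
$\xi_2^2$ turns the law of $|\xi'|^2$ into the chi-square law with $m+1$
degrees of freedom. Therefore
$\EE[Y(y,\xi')^2]=y^{2d-2}\,\EE[\Pi(t^2Z/y^2)^2]$. By \eqref{eq:B} and
\eqref{eq:laguerre},
\[
\frac{B_t(Y)}{t\,\Phi'(t)\,\EE[Y(t,\xi')^2]}
\ \ge\ -t^2+(2d-2)+\sqrt{2jq}-2j\ =\ t_d^2-t^2\ >\ 0 .
\]
We apply item 2 of Lemma~\ref{lem:half} with $P(z)=|z|^d$. The function
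\[
g(x,z):=z_1-t+\eps|z|^d+\eps x\,(Y(z)-c_\eps|z|^d)
\]
is admissible on a small interval $S$ around $0$. By \eqref{eq:conclusion},
$p_1^*\ge\Phi(t)$, and we let $t\to t_d$.

\smallskip\noindent\textit{Second case: $d=2$.}
Choose $0<t<t_2$ with $\Phi(t)>p$. Take $q=m-1$, $j=1$ and
$Y(z):=z_1^2\,\Pi(t^2|z'|^2/z_1^2)$. Now
$\EE[Y(y,\xi')^2]=y^4\,\EE[\Pi(t^2Z/y^2)^2]$, and the quotient above is at
least $-t^2+4+\sqrt{2q}-2=t_2^2-t^2>0$. Consider
$g(x,z):=z_1-t+\eps(|z|^2+xY(z))$ for $x$ near $0$. By item 1 of
Lemma~\ref{lem:half}, we have $\varphi(0)>p$ and $\varphi''(0)>0$ when $\eps$
is small. This proves the claim.

\smallskip
Finally, $t_d^4\ge d^2+\frac d2(m+1)\ge dN/2$ for $d\ge4$, and
$t_2^4\ge2m+2\ge m+3$.
\end{proof}

Corollary~\ref{cor:gauss} and Theorem~\ref{thm:lower} together prove
\eqref{eq:main}.

\begin{example}[Quartic inequality]
For $d=4$, symmetry in $z_2$ gives $c_\eps=0$. After rescaling $x$, the
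construction reads
\[
g(x,z)=z_1-t+\eps|z|^4
+\eps x\,z_1z_2\Big(\big(m+1+\sqrt{2m+2}\big)z_1^2-t^2|z'|^2\Big).
\]
If $t>0$, $t^2<4+\sqrt{2m+2}$ and $\eps$ is small, it has a non-convex feasible
set at a level close to $\Phi(t)$. In particular, $p_1^*>0.999$ for quartic
inequalities as soon as $m\ge15$.
\end{example}

\subsection{Examples with two inequalities}\label{sec:extwo}

Theorem~\ref{thm:upper} rests on the fact that a polynomial cannot concentrate
on the short rays. The maximum of two polynomials can do so, and this removes
the whole gain.

\begin{theorem}[Exact threshold for systems]\label{thm:two}
Assume \textup{(H)}. Then $p_k^*=F(r_0)$ for every $k\ge2$. In particular,
$p_k^*=\Phi(\sqrt{m+2d-1})$ for the Gaussian law.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:radial} gives $p_k^*\le F(r_0)$. Since an inequality may
be repeated, it remains to prove that $p_2^*\ge F(t)$ for each $t\in(0,r_0)$.

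For $\delta>0$, consider the form
$G(z):=z_1^{d-2}(\delta^2z_1^2-|z'|^2)$ and its positive part $G_+\in\Hd$. On
the hemisphere $\{v_1>0\}$, the function $G_+$ is positive exactly on the cap
$\Gamma_\delta:=\{v:|v'|<\delta v_1\}$. Define
\[
c:=\frac{A_t(G_+)}{A_t(|\cdot|^d)}>0,\qquad Y:=G_+-c\,|\cdot|^d ,
\]
so that $A_t(Y)=0$.

We show that $B_t(Y)>0$ for small $\delta$. On $\Gamma_\delta$ we have
$t\le t/v_1\le t\sqrt{1+\delta^2}$. As $\kappa(t)>0$, small $\delta$ satisfy
\[
B_t(G_+)\ge\frac{\kappa(t)}2\int_{\Gamma_\delta}G^2\,d\sigma .
\]
By (H), $\kappa$ is bounded and $c\le C_1\int_{\Gamma_\delta}G\,d\sigma$.
Expanding the square in $B_t(Y)$ and using the Cauchy--Schwarz inequality, we
get
\[
|B_t(Y)-B_t(G_+)|\le C_2\Big(\int_{\Gamma_\delta}G\,d\sigma\Big)^2
\le C_2\,\sigma(\Gamma_\delta)\int_{\Gamma_\delta}G^2\,d\sigma .
\]
The constants $C_1$ and $C_2$ do not depend on $\delta$, and
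$\sigma(\Gamma_\delta)\to0$ as $\delta\to0$. We can thus fix $\delta$ with
$B_t(Y)>0$.

Next choose $C>c+1$ so large that $(C-c-1)|z|^d+\lambda G(z)$ is convex for all
$\lambda\in[0,2]$. Let $c_\eps$ be given by item 2 of Lemma~\ref{lem:half} for
$P:=C|\cdot|^d+G_+$. On $S=[-1,1]$, define
\begin{align*}
g_1(x,z)&:=z_1-t+\eps\big(C-(c+c_\eps)x\big)|z|^d,\\
g_2(x,z)&:=g_1(x,z)+\eps(1+x)\,G(z).
\end{align*}
Both functions are admissible once $|c_\eps|\le1$. Since $1+x\ge0$,
\[
\max\{g_1(x,z),g_2(x,z)\}
=z_1-t+\eps P(z)+\eps x\,(Y(z)-c_\eps|z|^d).
\]
The probability function of this system is therefore $\phi_{\eps,c_\eps}$, and
\eqref{eq:conclusion} gives $p_2^*\ge F(t)$.
\end{proof}

For $d=2$, the two inequalities above read $z^\tr W_i(x)z+z_1\le t$, where each
$W_i(x)$ is diagonal, positive semidefinite, and affine in the scalar $x$. The
threshold $\Phi(\sqrt{m+3})$ is thus already optimal for such pairs.

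\begin{remark}[Unconstrained decisions]
Our examples are affine in $x$ on an interval $[-\bar x,\bar x]$. They extend
to admissible inequalities on all of $\RR$, without change on that interval. It
suffices to keep the same formulas and add
$C'\max\{|x|-\bar x,0\}\,|z|^d$, with $C'$ large.
\end{remark}

\section*{Concluding Remarks}

For admissible polynomial constraints, the cost of arguing ray by ray depends
on the number of inequalities. With two or more, the radial threshold is exact.
With one, the rays compensate each other. For Gaussian vectors and $d\ge4$, the
quantity $-\ln(1-p_1^*)$ has order $\sqrt{d(m+d)}$ instead of $m+d$. For
Student vectors with $\nu>2d$, it is bounded independently of $m$.

We have not found the best constants in \eqref{eq:main}, nor the order of the
Student threshold as a function of $\nu$ and $d$. A sharper one-dimensional
estimate in Proposition~\ref{prop:remez} would also lower the dimension from
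which Theorem~\ref{thm:upper} improves on the radial threshold.

\end{document}
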